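\documentclass[a4paper]{article}

\usepackage[margin=1.3in]{geometry}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Etr}{\mathcal{E}^{\mathrm{tr}}}
\newcommand{\etst}{e^{\mathrm{tst}}}
\newcommand{\pinv}{\pi^{\textnormal{e-inv}}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\SD}{S^{\diamond}}

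\title{A Short Proof of Policy Generalization\\ under Effect-Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A treatment policy is often learned in some environments and deployed in another, where no outcomes have been recorded. \citet{SPKMP} proposed basing the policy on covariates given which the treatment effect is the same in all training environments (effect-invariance, or e-invariance). Their main theorem states that, under suitable assumptions, the best such policy is at least as good as every constant policy and is worst-case optimal among all policies. We give a short, self-contained proof of both statements under the original assumptions. Each follows in one line from the same elementary bound on the value of a policy. The central step of the original proof, which shows that an adversarial environment singles out an optimal e-invariant set, is not needed. Neither is the auxiliary optimality proposition on which that step depends. As an extension, we apply the bound to mixtures of environments and obtain a necessary and sufficient condition for worst-case optimality.
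\end{abstract}

\section{Introduction}

A covariate that predicts who benefits from a treatment in one population may be misleading in another. A common safeguard is to rely only on relations that are stable across the observed environments \citep{Rojas, Christiansen, STPP}. \citet{SPKMP} showed that, for choosing treatments, it is enough to ask for stability of the conditional treatment effect. They construct a policy $\pinv$ from the training distributions and the test distribution of the covariates. Their main result, Theorem~10,\footnote{Numbering and comparisons refer to the arXiv version of their paper (June 2023). The proof given there is the only one we have seen.} gives two guarantees: $\pinv$ does no worse in the test environment than any constant policy, and it maximizes the worst-case gain over a baseline treatment.

A small example shows why the second guarantee holds. For environments $e\in\calE\coloneqq\{-1,0,1\}$, consider
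\begin{equation}\label{eq:example}
\mathcal{S}(e,\pi):\quad
\begin{cases}
(X^1,X^2)\sim \operatorname{Uniform}(\{-1,1\}^2)\\
T\sim\pi(\cdot\mid X^1,X^2)\\
Y\coloneqq e+T(X^1+2eX^2)+\epsilon_Y,
\end{cases}
\end{equation}
with a treatment $T\in\{0,1\}$ and independent standard normal noise $\epsilon_Y$. Compared with treating nobody, the policy that treats exactly when $X^1=1$ gains $1/2$ in every environment. In environment $0$, no policy gains more than $\EX[\max\{0,X^1\}]=1/2$. Hence no policy has a better worst case.

The general theorem needs hardly more than this. Write $R_e(\pi)$ for the gain of $\pi$ in environment $e$ and $V(\pi)$ for its worst-case gain. Write $v(S)$ for the best gain that can be achieved with an e-invariant set $S$. The policy $\pinv$ uses a set $S^*$ that maximizes $v$. The theorem assumes an environment $f$ in which some e-invariant set $\SD$ is as useful as all covariates together. The proof of worst-case optimality is then the chain
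\begin{equation*}
V(\pi)\le R_f(\pi)\le v(\SD)\le v(S^*)=V(\pinv).
\end{equation*}

This paper makes two contributions:
\begin{itemize}
\item[(1)] A short proof: Section~\ref{sec:zero-shot} states the theorem at full strength, in the framework recalled in Section~\ref{sec:setting}, and explains which parts of the original argument are removed. The complete proof is in Appendices~\ref{app:lemma} and~\ref{app:theorem}. It uses only basic properties of conditional expectation.
\item[(2)] An exact criterion: Section~\ref{sec:mixtures} replaces $f$ by a mixture of environments and determines exactly when $\pinv$ is worst-case optimal. The proof in (1) does not depend on this section.
\end{itemize}

\subsection{Further Related Work}

The closest work is \citet{SPKMP}, to which the framework, the policy, the assumptions and the theorem are due. We also keep two steps of their proof: evaluating $\pinv$ by invariance, and bounding a competing policy in the adversarial environment. What we add is a direct connection between these two steps.

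The underlying principles are classical. A decision rule that has constant risk and is Bayes for some prior is minimax (\citealp[Section~2.11]{Ferguson}; \citealp[Section~5.1]{LC}). Our chain is this equalizer argument with the prior concentrated on $f$. Computing the value of a policy by iterated expectations and maximizing pointwise is standard in treatment choice \citep[e.g.,][Section~2.2]{Manski}. We prove what we use of both.

In the literature on invariance, worst-case optimality has been established for prediction by \citet{Rojas} and \citet[Proposition~3.1]{Christiansen}, and for contextual bandits by \citet{STPP}. The latter two works rely on environments that remove confounding, which play the role of $f$. \citet{Kuehne} use an assumption of the same kind for stable-blanket predictors. None of these results concerns invariance of the treatment effect alone.

Mixtures of environments are a common tool in robust prediction and policy learning \citep[e.g.,][]{Wang, Carranza}. The duality in Section~\ref{sec:mixtures} is a routine use of the minimax theorem; a version for finitely many environments and observations appears, for example, in \citet[Appendix~F]{Ozguler}.

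\section{Effect-invariance}\label{sec:setting}

\subsection{Policies in multiple environments}

We recall the population-level model of \citet{SPKMP}. Their conditions on densities, supports and the collection of training data play no part in the proof, so we omit them.

\begin{setting}[Multiple environments]\label{setting}
Let $\calE$ be a set of environments, $\Etr\subseteq\calE$ a nonempty finite set of training environments and $\etst\in\calE$ a test environment. Let $\calT$ be a finite set of treatments with a baseline $t_0\in\calT$. There are observed covariates $X\in\calX\subseteq\R^d$, hidden covariates $U\in\calU\subseteq\R^p$ and an outcome $Y\in\R$. A policy $\pi$ assigns to each $x\in\calX$ a probability vector $\pi(\cdot\mid x)$ on $\calT$, and $\Pi$ is the set of all policies. In environment $e$ and under policy $\pi$, the variables are drawn in the order
\begin{equation*}
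(X,U)\sim\PP^e_{X,U},\qquad T\sim\pi(\cdot\mid X),\qquad Y\sim\PP^e_{Y\mid X,U,T},
\end{equation*}
where neither $\PP^e_{X,U}$ nor the kernel $\PP^e_{Y\mid X,U,T}$ depends on $\pi$.
\end{setting}

\paragraph{Notation}
We write $\EX^{e,\pi}$ for the resulting expectation and shorten it to $\EX^e$ for functions of $X$. The constant policy that always assigns $t$ is $\pi_t$. For $S\subseteq\{1,\dots,d\}$, the set $\Pi^S$ consists of the policies that are functions of the subvector $x^S$. As is implicit in the original work, all functions are measurable and $Y$ is integrable under each pair $(e,\pi_t)$. The \emph{gain} of $\pi$ in environment $e$ is
\begin{equation*}
R_e(\pi)\coloneqq\EX^{e,\pi}[Y]-\EX^{e,\pi_{t_0}}[Y].
\end{equation*}

\subsection{Treatment effects and the gain of a policy}

For each $e$, $S$ and $t$, fix a version $\mu^S_e(x^S,t)$ of $\EX^{e,\pi_t}[Y\mid X^S=x^S]$; the arguments below hold for any choice. The conditional average treatment effect is
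\begin{equation*}
\tau^S_e(x^S,t)\coloneqq\mu^S_e(x^S,t)-\mu^S_e(x^S,t_0).
\end{equation*}
For the full set $S=\{1,\dots,d\}$ we drop the superscript.

\begin{definition}[E-invariant sets]
A set $S\subseteq\{1,\dots,d\}$ is \emph{e-invariant} with respect to $\calE'\subseteq\calE$ if the function $\tau^S_e$ is the same for all $e\in\calE'$. We write $\mS$ for the collection of sets that are e-invariant with respect to $\Etr$. For $S\in\mS$, we write $\tau^S$ for the common function $\tau^S_e$, $e\in\Etr$.
\end{definition}

The first assumption serves only to make $\mS$ nonempty.

\begin{assumption}[Existence]\label{assm:1}
Some subset of $\{1,\dots,d\}$ is e-invariant with respect to $\calE$.
\end{assumption}

Our only tool is the following standard fact. It concerns a single environment and involves no invariance.

\begin{lemma}[Gain of a policy]\label{lem:gain}
In Setting~\ref{setting}, every $e\in\calE$, $S\subseteq\{1,\dots,d\}$ and $\pi\in\Pi^S$ satisfy
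\begin{equation}\label{eq:gain}
R_e(\pi)=\EX^e\Big[\sum_{t\in\calT}\pi(t\mid X)\,\tau^S_e(X^S,t)\Big]
\le\EX^e\Big[\max_{t\in\calT}\tau^S_e(X^S,t)\Big].
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:lemma}.
\end{proof}

\section{Zero-shot generalization through an equalizer argument}\label{sec:zero-shot}

In the zero-shot problem, all that is known about the test environment is its covariate distribution $Q\coloneqq\PP^{\etst}_X$. A policy is therefore judged by its smallest gain over the environments compatible with $Q$:
\begin{equation*}
[\etst]\coloneqq\{e\in\calE\mid\PP^e_X=Q\},\qquad
V(\pi)\coloneqq\inf_{e\in[\etst]}R_e(\pi).
\end{equation*}
We write $\EX_Q$ for the expectation over $X\sim Q$.

The policy of \citet{SPKMP} is constructed in two steps. First, for each $S\in\mS$, take any $\pi^S\in\Pi^S$ such that, for all $x$ and $t$,
\begin{equation}\label{eq:greedy}
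\pi^S(t\mid x)>0\implies t\in\argmax_{t'\in\calT}\tau^S(x^S,t').
\end{equation}
(They phrase this with the average of $\tau^S_e$ over $\Etr$, which equals $\tau^S$.) Second, take any
\begin{equation}\label{eq:select}
S^*\in\argmax_{S\in\mS}v(S),\qquad\text{where}\quad
v(S)\coloneqq\EX_Q\Big[\sum_{t\in\calT}\pi^S(t\mid X)\,\tau^S(X^S,t)\Big],
\end{equation}
and put $\pinv\coloneqq\pi^{S^*}$. A maximizer exists because $\mS$ is finite and, under Assumption~\ref{assm:1}, nonempty.

Their two remaining assumptions are as follows.

\begin{assumption}[Generalizing environments]\label{assm:2}
Every $S\in\mS$ is e-invariant with respect to $\Etr\cup[\etst]$.
\end{assumption}

\begin{assumption}[Adversarial environment]\label{assm:3}
For some $f\in[\etst]$ and some set $\SD$ that is e-invariant with respect to $\calE$,
\begin{equation*}
\max_{t\in\calT}\tau_f(x,t)=\max_{t\in\calT}\tau^{\SD}_f(x^{\SD},t)\qquad\text{for all }x\in\calX.
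\end{equation*}
\end{assumption}

Assumption~\ref{assm:2} says that invariances seen in training persist at test time. Assumption~\ref{assm:3} says that, in one compatible environment, the covariates outside $\SD$ do not help in choosing a treatment.

\begin{theorem}[Generalizability; {\citealp[Theorem~10]{SPKMP}}]\label{thm:main}
In Setting~\ref{setting}, let Assumptions~\ref{assm:1} and~\ref{assm:2} hold, and let $\pinv$ be any policy obtained from \eqref{eq:greedy} and \eqref{eq:select}.
\begin{enumerate}[label=(\roman*)]
\item No constant policy is better in the test environment:
\begin{equation*}
\max_{t\in\calT}\EX^{\etst,\pi_t}[Y]\le\EX^{\etst,\pinv}[Y].
\end{equation*}
\item If Assumption~\ref{assm:3} holds as well, no policy is better in the worst case:
\begin{equation*}
V(\pi)\le V(\pinv)\qquad\text{for all }\pi\in\Pi.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
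Given in Appendix~\ref{app:theorem}.
\end{proof}

The identity in Lemma~\ref{lem:gain} shows that $\pinv$ is an equalizer: it gains $v(S^*)$ in every environment of $[\etst]$. The two statements then come from the inequality in Lemma~\ref{lem:gain}. For (i) we use it in $\etst$ with the set $S^*$, and for (ii) in $f$ with the set of all covariates.

\subsection{Comparison with the original proof}

The original proof of (ii) \citep[Appendices~A.3 and~A.4]{SPKMP} is built around the equality $v(S^*)=v(\SD)$. In our notation, it reaches this equality in four stages.
\begin{enumerate}[label=(\alph*)]
\item A separate result, their Proposition~9(ii), deduces from \eqref{eq:select} that $\pinv$ has the largest expected test outcome among all policies of the form \eqref{eq:greedy}.
\item The relation $\tau^S_f(X^S,t)=\EX^f[\tau_f(X,t)\mid X^S]$ and the conditional Jensen inequality show that $\SD$ is at least as good as every $S\in\mS$ in environment $f$. This comparison is transferred to the other environments of $[\etst]$.
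\item The reverse inequality $v(\SD)\le v(S^*)$ is deduced from (a).
\item The two inequalities are combined in $\etst$, and the resulting equality is transferred back to $f$.
\end{enumerate}
Our proof contains none of these stages. Only the inequality $v(\SD)\le v(S^*)$ matters for the theorem, so (b) and (d) can go. That inequality is the definition of $S^*$, so (a) and (c) can go too. In particular, we never use the relation in (b) between the treatment effects of different covariate sets. The equality itself becomes a by-product: for $\pi=\pinv$, the two ends of the chain \eqref{eq:chain} coincide, which forces $v(\SD)=v(S^*)$.

No work has been moved into Lemma~\ref{lem:gain}. The original proof also uses the identity in \eqref{eq:gain}, several times and without derivation. That proof runs to about forty displayed lines, not counting (a). Ours has five, including the statement and the proof of the lemma.

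\section{Extension: Worst-case optimality through mixtures of environments}\label{sec:mixtures}

The equalizer argument does not need the prior to be concentrated on one environment. Let $\Lambda$ be the set of finitely supported probability distributions on $[\etst]$. For $\lambda\in\Lambda$, define
\begin{equation*}
\tau_\lambda\coloneqq\sum_e\lambda_e\tau_e,\qquad
w(\lambda)\coloneqq\EX_Q\Big[\max_{t\in\calT}\tau_\lambda(X,t)\Big].
\end{equation*}
Thus $w(\lambda)$ is the best average gain when the environment is drawn from $\lambda$ and not revealed. These numbers determine how much $\pinv$ loses when Assumption~\ref{assm:3} is dropped.

\begin{proposition}[Optimality gap]\label{prop:gap}
In Setting~\ref{setting} and under Assumptions~\ref{assm:1} and~\ref{assm:2},
\begin{equation*}
\sup_{\pi\in\Pi}V(\pi)-V(\pinv)=\inf_{\lambda\in\Lambda}w(\lambda)-\max_{S\in\mS}v(S).
\end{equation*}
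Hence $\pinv$ maximizes $V$ if and only if $\inf_{\lambda\in\Lambda}w(\lambda)\le v(S)$ for some $S\in\mS$.
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:gap}.
\end{proof}

Under Assumption~\ref{assm:3}, the criterion is met by $S=\SD$ and the point mass at $f$. The next example shows that the criterion is strictly weaker than that assumption, and also that it can fail.

\begin{example}
Consider \eqref{eq:example} with $t_0=0$ and with $\calE=\Etr$ consisting of two distinct real numbers. Then $[\etst]=\calE$ and $\tau_e(x,1)=x^1+2ex^2$. The e-invariant sets are $\emptyset$ and $\{1\}$, with $v(\emptyset)=0$ and $v(\{1\})=1/2$, and Assumptions~\ref{assm:1} and~\ref{assm:2} hold.

For $\calE=\{-1,1\}$, Assumption~\ref{assm:3} fails: $\max_t\tau_e(x,t)=3$ at $x=(1,e)$, whereas $\tau^S\le1$ for both e-invariant sets. However, the uniform mixture has $\tau_\lambda(x,1)=x^1$ and $w(\lambda)=1/2$, so $\pinv$ is worst-case optimal.

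For $\calE=\{1,2\}$, we find $w(\lambda)=\lambda_1+2\lambda_2$. Its minimum is $1$, so $\pinv$ falls short of the optimum by $1/2$.
\end{example}

\section{Conclusion and future work}

Both guarantees of \citet{SPKMP} follow from three facts. The policy $\pinv$ has the same gain in all compatible environments, an average is at most a maximum, and $S^*$ maximizes $v$. Passing from one adversarial environment to mixtures turns their sufficient condition for worst-case optimality into an exact one.

The exact condition, like Assumption~\ref{assm:3}, involves environments whose outcomes may never be observed. It would be useful to find restrictions on $\calE$ under which the gap in Proposition~\ref{prop:gap} can be bounded from the available data.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:gain}}\label{app:lemma}

\begin{proof}
In Setting~\ref{setting}, the policy enters the joint distribution only through the factor $\pi(t\mid x)$. Therefore
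\begin{equation*}
\EX^{e,\pi}[Y]=\sum_{t\in\calT}\EX^{e,\pi_t}\big[\pi(t\mid X)\,Y\big]
=\sum_{t\in\calT}\EX^{e}\big[\pi(t\mid X)\,\mu^S_e(X^S,t)\big].
\end{equation*}
The second equality follows by conditioning on $X^S$, since $\pi(t\mid X)$ is a bounded function of $X^S$. Subtracting $\EX^{e,\pi_{t_0}}[Y]=\EX^e[\mu^S_e(X^S,t_0)]$ and using $\sum_t\pi(t\mid X)=1$ gives the identity in \eqref{eq:gain}. The inequality holds because a weighted average is at most the maximum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
Let $e\in[\etst]$ and $S\in\mS$. Then $\PP^e_X=Q$, and $\tau^S_e=\tau^S$ by Assumption~\ref{assm:2}. The identity in Lemma~\ref{lem:gain}, followed by \eqref{eq:greedy}, thus gives
\begin{equation}\label{eq:equalizer}
R_e(\pi^S)=v(S)=\EX^e\Big[\max_{t\in\calT}\tau^S_e(X^S,t)\Big].
\end{equation}

\textit{Part (i).} Every constant policy $\pi_t$ lies in $\Pi^{S^*}$. By Lemma~\ref{lem:gain} and \eqref{eq:equalizer}, both with $e=\etst$ and $S=S^*$,
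\begin{equation*}
R_{\etst}(\pi_t)\le v(S^*)=R_{\etst}(\pinv).
\end{equation*}
Adding $\EX^{\etst,\pi_{t_0}}[Y]$ to both sides proves (i).

\textit{Part (ii).} Take $f$ and $\SD$ from Assumption~\ref{assm:3}. Since $\Etr\subseteq\calE$, we have $\SD\in\mS$. For every $\pi\in\Pi$,
\begin{equation}\label{eq:chain}
V(\pi)\le R_f(\pi)\le\EX^f\Big[\max_{t\in\calT}\tau_f(X,t)\Big]=v(\SD)\le v(S^*)=V(\pinv).
\end{equation}
The five steps use, in order: $f\in[\etst]$; Lemma~\ref{lem:gain} with $S=\{1,\dots,d\}$; Assumption~\ref{assm:3} and \eqref{eq:equalizer}; the choice of $S^*$ in \eqref{eq:select}; and \eqref{eq:equalizer} with $S=S^*$, which holds for every $e\in[\etst]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

We use the following special case of the minimax theorem of \citet{Fan}; see also \citet{Sion}. Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $L$ be a nonempty convex subset of a real vector space. If $F\colon K\times L\to\R$ is affine in each argument and continuous in the first, then $\sup_K\inf_LF=\inf_L\sup_KF$.

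\begin{proof}
Equation \eqref{eq:equalizer} does not use Assumption~\ref{assm:3} and gives $V(\pinv)=\max_{S\in\mS}v(S)$. It remains to show that $\sup_\pi V(\pi)=\inf_\lambda w(\lambda)$.

Let $K$ be the set of all $q=(q_t)_{t\in\calT}\in L^\infty(Q)^{\calT}$ with $q_t\ge0$ and $\sum_tq_t=1$ almost surely. Every policy defines an element of $K$. Conversely, every element of $K$ comes from a policy: choose measurable representatives and modify them on a null set.

The set $K$ is convex and bounded. It is weak-$*$ closed, because its constraints say that $\EX_Q[q_th]\ge0$ and $\sum_t\EX_Q[q_th]=\EX_Q[h]$ for all nonnegative $h\in L^1(Q)$. By the Banach--Alaoglu theorem, $K$ is weak-$*$ compact.

For $q\in K$ and $\lambda\in\Lambda$, put
\begin{equation*}
F(q,\lambda)\coloneqq\EX_Q\Big[\sum_{t\in\calT}q_t(X)\,\tau_\lambda(X,t)\Big].
\end{equation*}
This function is affine in each argument. For $e\in[\etst]$, each $\tau_e(\cdot,t)$ is a difference of conditional expectations of integrable variables, so it lies in $L^1(Q)$. Hence $F$ is weak-$*$ continuous in $q$.

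If $q$ comes from the policy $\pi$, Lemma~\ref{lem:gain} gives $F(q,\lambda)=\sum_e\lambda_eR_e(\pi)$, so $\inf_\lambda F(q,\lambda)=V(\pi)$. For fixed $\lambda$, we have $F(q,\lambda)\le w(\lambda)$. Equality holds for the policy that assigns the first maximizer of $\tau_\lambda(x,\cdot)$ in a fixed ordering of $\calT$, so $\sup_qF(q,\lambda)=w(\lambda)$. The minimax theorem with $L=\Lambda$ now yields $\sup_\pi V(\pi)=\inf_\lambda w(\lambda)$, which proves the formula.

The left-hand side of the formula is nonnegative and vanishes exactly when $\pinv$ maximizes $V$. This gives the stated criterion.
\end{proof}

\end{document}
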